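# Adaptive Transfer Operators and Nearly Cubic Rates for Kullback–Leibler Reconstruction with Bounded Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $\mathrm{KL}(Ax,b)$ and $\mathrm{KL}(b,Ax)$ under convex constraints, and measure cost by the number of products with $A$ and $A^\top$. Elshiaty and Petra conjectured that multilevel Bregman methods benefit from transfer operators that depend on the objective. We construct a two-level method whose prolongation and restriction each gain one such vector per cycle. Suppose that the problem is normalized, that $A_{ij}\le\kappa(Ax^0)_i$ for the initial image $x^0$, and that the coarse problems, which need no further products, are solved exactly. Then accuracy $\varepsilon$ is reached after $(\kappa/\varepsilon)^{1/3}$ products, up to logarithmic factors. No Lipschitz gradient, Polyak–Łojasiewicz inequality or quantitative lower bound on the data is needed. For $2\le\kappa\le\varepsilon^{-1/2}$, this count is optimal among deterministic methods, up to logarithmic factors. For strictly positive smooth point spread functions, the same method is faster still.

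## 1. Introduction

Our subject is the reconstruction problem

$$
f^{\min}=\min_{x\in C}f(x),\qquad f(x)=F(Ax)+g(x), \tag{1.1}
$$

where $A$ is a nonnegative matrix, $C$ is a convex set of nonnegative images, and $g$ is a convex regularizer, possibly zero. The data term is one of

$$
\text{(I)}\quad F(y)=\mathrm{KL}(y,b),\qquad\qquad \text{(II)}\quad F(y)=\mathrm{KL}(b,y).
$$

Case (I) is the objective of SMART in tomography. Case (II) is the negative Poisson log-likelihood, up to a constant.

Neither term has a Lipschitz gradient. Bregman proximal gradient descent (BPGD) handles both through relative smoothness, with an $O(1/k)$ guarantee [2]. Relative smoothness alone does not permit acceleration [6], even when the reference function is the entropy [1].

Elshiaty and Petra [7] therefore combined BPGD with Nash's multilevel framework [16]. Their method, ML-BPGD, is markedly faster in experiments. Its convergence theorem assumes a Polyak–Łojasiewicz inequality and has the contraction factor of single-level BPGD. The transfer operators are fixed interpolation matrices, and the authors conjecture that operators adapted to the objective would be beneficial [7, Section 3.2.3].

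We ask how much such adaptation can achieve. We count forward and back projections, that is, products with $A$ and $A^\top$. For bounded kernels, the best deterministic worst-case rate turns out to be $k^{-3}$, up to logarithms. This is one order beyond the rate that Nesterov acceleration gives for Lipschitz gradients.

### Related work

The accelerated Bregman methods of [9] depend on a triangle scaling exponent, and for the Kullback–Leibler divergence their a priori rate remains $O(1/k)$. Linear rates with instance-dependent constants are obtained in [5]. Transfer operators that depend on a Riemannian metric are studied in [8].

The closest complexity results concern bilinear games. Karmarkar, O'Carroll and Sidford [11, 12] solve normalized matrix games with $\widetilde O(\varepsilon^{-2/3})$ products, and Kornowski and Shamir [13] prove lower bounds in that model. We owe to [11, 12] the idea of learning a low-rank model of $A$ and charging its cost to a Frobenius norm in a local metric. A dyadic decomposition of the iterates also appears in [12]. For consistent least squares on the simplex, their exponent corresponds to a $k^{-3}$ decay of the squared residual. The objectives in (1.1) have unbounded curvature, and our algorithm and counting argument are different.

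Our two coarse problems have classical predecessors. One is simplicial decomposition [10]. The other combines level methods [3, 14] with Bregman projections onto aggregated equations [18]. The determinant argument is modelled on the superlinear convergence theory of Krylov methods [15], and the lower bound uses a resisting oracle in the spirit of [17].

### Contribution and organization

Section 2 states the assumptions and constructs a surrogate for the data term. Section 3 presents the method and proves the main result, Theorem 3.3. For normalized problems with $A_{ij}\le\kappa(Ax^0)_i$ and exact coarse solves, $\widetilde O((\kappa/\varepsilon)^{1/3})$ products suffice. The bound improves automatically when $A$ is close to a matrix of low rank.

Section 4 shows that every deterministic method using $k$ products has worst-case error $\Omega(\min\{\kappa,k\}/k^3)$ for $\kappa\ge2$. It also shows that two-level BPGD, with a prolongation fixed in advance and the standard step size, can have error $\Omega(1/k)$ for $\kappa=2$. In this sense we confirm the conjecture of [7], although our method changes the coarse models as well as the transfer operators. Section 5 treats deconvolution and tomography.

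The bounds count products only. The coarse problems still manipulate vectors of full length, and we make no claim about total running time.

### Notation

Inequalities, maxima and square roots of vectors are taken entrywise, and $\mathbf 1$ is the all-ones vector. We write $\mathrm{KL}(y,z)=\sum_i\big(y_i\ln(y_i/z_i)-y_i+z_i\big)$ and use the standard inequality $\mathrm{KL}(y,z)\ge\|\sqrt y-\sqrt z\|^2$. The Bregman divergence of $\psi$ is $D_\psi$, and $\|\cdot\|_F$ is the Frobenius norm. The symbol $\lesssim$ hides absolute constants. For a target accuracy $\varepsilon\in(0,1]$ we put

$$
\Lambda=\ln(3\kappa mn/\varepsilon),
$$

and $\widetilde O$ hides powers of $\Lambda$.

## 2. Bregman geometry of the data term

**Assumption A (Normalization and bounded kernel).**

1. $A\in\mathbb R_+^{m\times n}$ has column sums at most $1$, and $b\in\mathbb R^m_{++}$ satisfies $\|b\|_1\le1$.
2. $C$ is a closed convex subset of $\{x\ge0:\|x\|_1\le1\}$, and $g:C\to\mathbb R_+$ is convex and continuous.
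3. We are given $x^0\in C$ and $\kappa\ge1$ such that $g(x^0)\le1$, $a:=Ax^0>0$, and $A_{ij}\le\kappa a_i$ for all $i,j$.

In particular, $0\le Ax\le\kappa a$ on $C$. For $x^0=\mathbf 1/n$, the best $\kappa$ is the largest ratio between an entry of $A$ and the mean of its row. Any nonnegative multiple of total variation is then an admissible $g$.

Bounded constraint sets are normalized by scaling. The problem on $\mathbb R^n_+$ with $g=0$ is covered too. After scaling the columns of $A$ and the vector $b$ to unit sum, differentiation along rays shows that every minimizer has $\|x\|_1\le1$.

**Assumption B (Cost model).** The matrix $A$ is accessed through products $Ax$ and $A^\top u$, which are counted. Convex problems that involve only $F$, $g$, $C$ and previously computed vectors are solved exactly and are not counted.

### 2.1. Tangent lower bounds

Write $F(y)=\sum_iF_i(y_i)$. Then $F_i''(s)=1/s$ in case (I), and $F_i''(s)=b_i/s^2$ in case (II). For $v>0$ define

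$$
\ell(v)=\min_{x\in C}\big\{F(v)+\langle\nabla F(v),Ax-v\rangle+g(x)\big\},\qquad B(v)=\sum_ia_iv_iF_i''(v_i).
$$

Convexity gives $\ell(v)\le f^{\min}$. Evaluating $\ell(v)$ takes one back projection.

**Lemma 2.1.**

(a) *In case (I), let $v=a$ and let $\hat x$ attain the minimum in $\ell(a)$. In case (II), let $v=\kappa a$ and $\hat x=x^0$. Then $f(\hat x)-\ell(v)\le2+\ln\kappa$.*

(b) *For $v>0$ and $\theta>0$, we have $\ell(\max\{v,\theta a\})\ge\ell(v)-\theta B(v)$.*

(c) *For $v>0$, we have $B(v)\le1$ in case (I), and $B(v)\le2+2(f(x^0)-\ell(v))$ in case (II).*

*Proof.* (a) In case (I), $f(\hat x)-\ell(a)=\mathrm{KL}(A\hat x,a)\le1+\ln\kappa$. In case (II), the inequalities $0\le Ax\le\kappa a$ and $g\ge0$ give

$$
\ell(\kappa a)\ge-\|b\|_1-\sum_ib_i\ln(\kappa a_i/b_i).
$$

Subtract this from $f(x^0)\le2-\|b\|_1-\sum_ib_i\ln(a_i/b_i)$.

(b) For $z\ge0$, the derivative of $s\mapsto F_i(s)+F_i'(s)(z-s)$ is $F_i''(s)(z-s)\ge-sF_i''(s)$. The function $sF_i''(s)$ is nonincreasing, and coordinate $i$ is raised by at most $\theta a_i$.

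(c) In case (I), $B(v)=\|a\|_1$. In case (II), we use $\ln s\le s/2$ to obtain

$$
f(x^0)-\ell(v)\ge D_F(a,v)=\sum_ib_i\Big(\frac{a_i}{v_i}-1-\ln\frac{a_i}{v_i}\Big)\ge\frac{B(v)}2-1.\qquad\square
$$

### 2.2. A surrogate with bounded curvature

Fix $\theta\in(0,1/10]$ and $v$ with $\theta a\le v\le\kappa a$. Put

$$
\mu_i=v_i^2F_i''(v_i),\qquad \lambda=\ln(\kappa/\theta)>2 .
$$

Let $p=1$ in case (I) and $p=2$ in case (II). Define $h:\mathbb R\to\mathbb R_+$ by

$$
h(1)=h'(1)=0,\qquad h''(\xi)=\max\{\xi,1/2\}^{-p}.
$$

The surrogate is

$$
\widetilde F(y)=F(v)+\langle\nabla F(v),y-v\rangle+\sum_i\mu_ih(y_i/v_i),\qquad \widetilde f(x)=\widetilde F(Ax)+g(x). \tag{2.1}
$$

Its $i$-th summand equals $F_i$ on $[v_i/2,\infty)$. Below $v_i/2$ the curvature is frozen. Hence $\widetilde F\le F$ on $\mathbb R^m_+$, and

$$
\widetilde f(x)\ge\ell(v)+\sum_i\mu_ih\big((Ax)_i/v_i\big)\qquad(x\in C). \tag{2.2}
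$$

**Lemma 2.2.** *For $\xi,\xi'\in[0,\kappa/\theta]$,*

$$
\xi\le2+2h(\xi),\qquad \mathrm{KL}(\xi,1)\lesssim\lambda h(\xi),\qquad |h'(\xi)|\lesssim\lambda,\qquad \big(h'(\xi)-h'(\xi')\big)^2\le8D_h(\xi,\xi').
$$

*Moreover, $h(\xi)\ge1/8$ for $\xi\le1/2$.*

*Proof.* For $\xi\ge1$ we have $h(\xi)\ge\xi-1-\ln\xi\ge\xi/2-1$, which gives the first inequality.

On $[0,4]$ we have $\mathrm{KL}(\xi,1)\le(\xi-1)^2\le32h(\xi)$. For $\xi\ge4$ we have $\mathrm{KL}(\xi,1)\le\lambda\xi\le4\lambda h(\xi)$. This gives the second.

For the third, $|h'|\le4$ on $[0,1]$ and $0\le h'(\xi)\le\ln\xi$ for $\xi\ge1$. The fourth holds for every convex function on $\mathbb R$ with a $4$-Lipschitz derivative. The last claim follows from $h''\ge1$ on $(-\infty,1]$. $\square$

## 3. Two-level Bregman descent with adaptive transfer operators

The method runs in *phases*, and each phase consists of *cycles*. Within a phase, a tolerance $\eta\le1$ and the centre $v$ of the surrogate are fixed. We use

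$$
\beta=10+2\ln\kappa,\qquad\theta=\eta/\beta .
$$

### 3.1. Coarse models

*Coarsening the image.* The columns of the prolongation $P$ are points of $C$. The first coarse problem is

$$
\min\big\{\widetilde F(APc)+g(Pc):\ c\ge0,\ \langle\mathbf 1,c\rangle=1\big\}. \tag{3.1}
$$

Every feasible $c$ prolongs to a feasible image. Only the coarse matrix $AP$ is needed.

*Coarsening the data.* The restriction $R$ aggregates the equations $y=Ax$. Set

$$
\begin{aligned}
Z(R)&=\{(x,y):\ x\in C,\ 0\le y\le\kappa a,\ RAx=Ry\},\\
K(R)&=\{(x,y)\in Z(R):\ \widetilde F(y)+g(x)\le\ell(v)+2\eta\}.
\end{aligned}
$$

These sets are compact and convex, and they depend on $A$ only through $RA$. The set $Z(R)$ contains $(x,Ax)$ for every $x\in C$.

Define the weights

$$
q_i=a_i\mu_i/v_i^2,\qquad\omega=\mathbf 1+A^\top q .
$$

The second coarse problem is the entropic Bregman projection

$$
\min_{(x,y)\in K(R)}\Phi(x,y),\qquad \Phi(x,y)=\sum_j\mathrm{KL}(\omega_jx_j,1/n)+\frac1\eta\sum_i\mu_i\,\mathrm{KL}(y_i/v_i,1). \tag{3.2}
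$$

The weight $\omega_j$ is large when pixel $j$ contributes to measurements at which $F$ has high curvature.

### 3.2. Transfer operators

Each coarse problem enlarges the transfer operator of the other. The solution of (3.2) becomes a column of $P$. The gradient of $\widetilde F$ at the solution of (3.1) becomes a row of $R$.

> **Algorithm 1 (Adaptive two-level Bregman descent).**
>
> Initialize $(\hat x,v)$ as in Lemma 2.1(a), and set $\eta=1$. Repeat the following phase.
>
> 1. Set $\theta=\eta/\beta$ and lift $v\leftarrow\max\{v,\theta a\}$.
> 2. Let $R$ have the two rows $\nabla F(v)$ and $q$. Compute $RA$, $\ell(v)$ and $\omega$. Set $P=[\hat x]$ and $\bar x^0=\hat x$.
> 3. For $t=1,2,\dots$, perform the following cycle.
>    - (a) Append the row $u^{t-1}=\nabla\widetilde F(A\bar x^{t-1})$ to $R$, and compute $A^\top u^{t-1}$.
>    - (b) If $K(R)=\emptyset$, minimize $F(y)+g(x)$ over $Z(R)$, replace $v$ by the optimal $y$, and end the phase.
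>    - (c) Let $(x^t,y^t)$ solve (3.2). Append the column $x^t$ to $P$, and compute $Ax^t$.
>    - (d) Let $c$ solve (3.1), and set $\bar x^t=Pc$.
>    - (e) If $\widetilde f(\bar x^t)>\ell(v)+3\eta$, go to the next cycle. Otherwise replace $\hat x$ by a minimizer of $f$ on the segment $[\bar x^t,x^0]$. Return $\hat x$ if $f(\hat x)-\ell(v)\le\varepsilon$. If not, halve $\eta$ and end the phase.

The initialization takes at most three products, step 2 takes two, and each cycle takes at most two. The vectors $A\bar x^t$ and $A\hat x$ are linear combinations of known projections.

### 3.3. Feasibility and progress of a phase

In the next statement, $\eta$ and $\lambda$ denote the values used during the phase.

**Proposition 3.1.** *Every step of Algorithm 1 is well defined. In each phase, step 1 lowers $\ell(v)$ by at most $\eta$, and afterwards $\theta a\le v\le\kappa a$ and $B(v)\le\beta$. Furthermore:*

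(i) *A phase that ends in step (b) raises $\ell(v)$ by at least $\eta$ in total.*

(ii) *A phase that ends in step (e) gives $f(\hat x)\le\ell(v)+36\lambda\eta$.*

*Proof.* We use induction over the phases. Only phases ending in (e) can lower $\ell(v)$ in total, and each of them halves $\eta$. At the start of the current phase, $\ell(v)$ is therefore at most $2-2\eta$ below its initial value.

Lemma 2.1(a) and (c) give $B(v)\le\beta$. By Lemma 2.1(b), lifting costs at most $\theta\beta=\eta$. In case (II), we still have

$$
f(x^0)-\ell(v)\le4+\ln\kappa \tag{3.3}
$$

after lifting. Thus $B(v)\le\beta$ continues to hold in both cases.

(i) Let $(x^+,v^+)$ be the minimizer in (b). Then $v^+\le\kappa a$. Also $v^+>0$, because $(x^0,a)\in Z(R)$ and each $F_i$ has slope $-\infty$ or value $+\infty$ at zero. Testing the optimality condition with $(x,Ax)$ gives

$$
\langle\nabla F(v^+),Ax-v^+\rangle+g(x)\ge g(x^+)\qquad(x\in C).
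$$

Since $K(R)$ is empty,

$$
\ell(v^+)\ge F(v^+)+g(x^+)\ge\widetilde F(v^+)+g(x^+)>\ell(v)+2\eta .
$$

After subtracting the cost of lifting, a gain of $\eta$ remains.

(ii) In case (I), put $x'=\bar x^t$. In case (II), put $x'=(1-\theta)\bar x^t+\theta x^0$. In both cases $\widetilde f(x')\le\ell(v)+4\eta$, where case (II) uses convexity, $\widetilde f\le f$ and (3.3).

Let $\xi_i=(Ax')_i/v_i$. By (2.2) and Lemma 2.2,

$$
\sum_{i:\ \xi_i<1/2}\mu_i\le32\eta .
$$

Only these indices contribute to $f(x')-\widetilde f(x')$. In case (I), each contributes at most $\mu_i\mathrm{KL}(\xi_i,1)\le\mu_i$. In case (II), we have $\xi_i\ge\theta/\kappa$, so each contributes at most $\mu_i(\xi_i-1-\ln\xi_i)\le\lambda\mu_i$. Hence $f(\hat x)\le f(x')\le\ell(v)+36\lambda\eta$. $\square$

If a value $\eta<1$ is used, then the last phase with tolerance $2\eta$ ended with

$$
\varepsilon<f(\hat x)-\ell(v)\le72\eta\ln\big(\kappa\beta/(2\eta)\big).
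$$

Together with Lemma 2.1(a) for $\eta=1$, this shows that after step 1 of every phase,

$$
\eta\gtrsim\varepsilon/\Lambda,\qquad\lambda\lesssim\Lambda,\qquad f(\hat x)-\ell(v)\lesssim\Lambda\eta. \tag{3.4}
$$

So $\eta$ takes $O(\Lambda)$ values. By (i) and $\ell(v)\le f(\hat x)$, each value is used in $O(\Lambda)$ phases.

### 3.4. Convergence

It remains to bound the number of cycles in a phase. We first show that the solutions of both coarse problems move little. We then show that a long phase would force them to move a lot.

Fix a phase in which $(x^t,y^t)$ is defined for $1\le t\le T+1$, where $1\le T\le m$. With maxima taken over these $t$, put

$$
\xi_i^t=y_i^t/v_i,\qquad W_j=\max_t\omega_jx_j^t,\qquad \Xi_i=\max\{1,\max_t\xi_i^t\}.
$$

For $1\le t\le T$, put

$$
d_{it}=h'\big((A\bar x^t)_i/v_i\big)-h'\big((A\bar x^{t-1})_i/v_i\big),
$$

so that $u_i^t-u_i^{t-1}=\mu_id_{it}/v_i$. With the convention $0/0=0$, define four matrices with $T$ columns:

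$$
\begin{aligned}
U_{it}&=\sqrt{\mu_i}\,d_{it},& X_{jt}&=\omega_j(x_j^t-x_j^{t+1})/\sqrt{W_j},\\
V_{it}&=\sqrt{\mu_i\Xi_i}\,d_{it},& Y_{it}&=\sqrt{\mu_i/\Xi_i}\,(\xi_i^t-\xi_i^{t+1}).
\end{aligned}
$$

**Lemma 3.2 (Movement of the coarse solutions).** *We have $\sum_jW_j\lesssim\Lambda^4$ and*

$$
\|U\|_F^2\lesssim\Lambda\eta,\qquad\|X\|_F^2\lesssim\Lambda^2,\qquad\|V\|_F^2\lesssim T\Lambda^6\eta,\qquad\|Y\|_F^2\lesssim\Lambda^2\eta .
$$

*Proof.* **Step 1: the range of $\Phi$.** Let $(x,y)\in K(R)$. Since $\nabla F(v)$ is a row of $R$, we may replace $y$ by $Ax$ in the linear part of (2.1). This gives

$$
\sum_i\mu_ih(y_i/v_i)\le2\eta. \tag{3.5}
$$

Since $q$ is also a row of $R$, Lemma 2.2 gives

$$
\langle\omega,x\rangle\le1+\langle q,y\rangle\le1+\sum_i\frac{a_i\mu_i}{v_i}\big(2+2h(y_i/v_i)\big)\le1+2B(v)+\frac{4\eta}\theta\le1+6\beta. \tag{3.6}
$$

The first sum in $\Phi$ is therefore at most $1+(1+6\beta)\ln(n(1+6\beta))$. The second term is $O(\Lambda)$ by (3.5) and Lemma 2.2. Thus $0\le\Phi\lesssim\Lambda^2$ on $K(R)$.

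**Step 2: the Bregman projections.** For $\psi(z)=z\ln z$ and $z,z'\ge0$,

$$
\psi(z)+\psi(z')-2\psi\Big(\frac{z+z'}2\Big)\ge\frac{(z-z')^2}{2(z+z')}\ge\frac12\big(\sqrt z-\sqrt{z'}\big)^2 .
$$

By homogeneity, the first inequality reduces to $\psi(1+\delta)+\psi(1-\delta)\ge\delta^2$.

Let $\Phi_t=\Phi(x^t,y^t)$, and let $w^t\in\mathbb R^{n+m}$ have the entries $\sqrt{\omega_jx_j^t}$ and $\sqrt{\mu_i\xi_i^t/\eta}$. The sets $K(R)$ shrink during the phase. For $s<t$, the midpoint of $(x^s,y^s)$ and $(x^t,y^t)$ is therefore feasible in cycle $s$, and its $\Phi$-value is at least $\Phi_s$. Consequently,

$$
\|w^t-w^s\|^2\le2(\Phi_t-\Phi_s)\qquad(s<t). \tag{3.7}
$$

In particular, $\sum_t\|w^{t+1}-w^t\|^2\lesssim\Lambda^2$. The inequality $(z-z')^2\le4\max\{z,z'\}(\sqrt z-\sqrt{z'})^2$ now gives the bounds on $X$ and $Y$.

By (3.7), Lemma A.1 and $T\le m$,

$$
\sum_l\max_t(w_l^t-w_l^1)^2\lesssim\Lambda^4 .
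$$

For the first $n$ coordinates, this and (3.6) give $\sum_jW_j\lesssim\Lambda^4$. For the others, we use $\sum_i\mu_i(\sqrt{\xi_i^1}-1)^2\le\eta\Phi_1$ and obtain

$$
\sum_i\mu_i\max_t\big(\sqrt{\xi_i^t}-1\big)^2\lesssim\Lambda^4\eta. \tag{3.8}
$$

**Step 3: the gradients.** The optimality condition of (3.1) in cycle $t$ reads

$$
\langle u^t,A(x-\bar x^t)\rangle+g(x)-g(\bar x^t)\ge0\qquad\text{for }x\in\operatorname{conv}\{\bar x^0,x^1,\dots,x^t\}. \tag{3.9}
$$

Taking $x=\bar x^{t-1}$ and using Lemma 2.2, we get

$$
\widetilde f(\bar x^{t-1})-\widetilde f(\bar x^t)\ge D_{\widetilde F}(A\bar x^{t-1},A\bar x^t)\ge\frac18\sum_i\mu_id_{it}^2 .
$$

Summing over $t$ and applying (2.2) and (3.4) gives $\|U\|_F^2\lesssim\Lambda\eta$.

Finally, $|d_{it}|\lesssim\Lambda$ and $\Xi_i\le2+2\max_t(\sqrt{\xi_i^t}-1)^2$. Hence (3.8) gives $\|V\|_F^2\lesssim\|U\|_F^2+T\Lambda^2\cdot\Lambda^4\eta$. $\square$

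The main theorem also exploits low-rank structure. For an integer $r\ge0$, let $\kappa_r$ be the least number for which there is a splitting

$$
A=A'+A'',\qquad\operatorname{rank}A'\le r,\qquad(A''_{ij})^2\le\kappa_rA_{ij}a_i\quad\text{for all }i,j. \tag{3.10}
$$

The choice $A'=0$ shows that $\kappa_r\le\kappa_0\le\kappa$. The algorithm needs neither $r$ nor the splitting.

**Theorem 3.3.** *Let Assumptions A and B hold, let $F$ be either data term, and let $\varepsilon\in(0,1]$. Algorithm 1 returns $\hat x\in C$ with $f(\hat x)-f^{\min}\le\varepsilon$. For every $r\ge0$, it uses*

$$
O\big(\Lambda^4(\kappa_r/\varepsilon)^{1/3}+\Lambda^3r+\Lambda^{10}\big)
$$

*products with $A$ and $A^\top$, with an absolute implied constant. In particular, $\widetilde O((\kappa/\varepsilon)^{1/3})$ products suffice.*

*Proof.* The accuracy follows from the stopping rule and $\ell(v)\le f^{\min}$. To count cycles, consider a phase in which $(x^{T+1},y^{T+1})$ is defined, with $T\ge1$.

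**Step 1: a triangular matrix.** Put $e^t=Ax^t-y^t$. The restriction enforces

$$
\langle u^s,e^t\rangle=0\qquad(s<t).
$$

Define $\Gamma\in\mathbb R^{T\times T}$ by

$$
\Gamma_{ts}=\langle u^t-u^{t-1},\,e^s-e^{s+1}\rangle .
$$

Then $\Gamma_{ts}=0$ for $s>t$, and $\Gamma_{tt}=\langle u^t,e^t\rangle$. By (3.9) with $x=x^t$ and the convexity of $\widetilde F$,

$$
\Gamma_{tt}\ge\langle u^t,A\bar x^t-y^t\rangle+g(\bar x^t)-g(x^t)\ge\widetilde f(\bar x^t)-\big(\widetilde F(y^t)+g(x^t)\big)>\eta .
$$

The last inequality holds because cycle $t$ did not end the phase and $(x^t,y^t)\in K(R)$.

Thus $\Gamma$ is nonsingular. It factors through $\mathbb R^m$, so $T\le m$ and Lemma 3.2 applies.

**Step 2: a factorization.** For $N\in\mathbb R^{m\times n}$, define

$$
\mathcal S(N)_{ij}=\frac{\sqrt{\mu_i}}{v_i}\,N_{ij}\,\frac{\sqrt{W_j}}{\omega_j}.
$$

Inserting the definitions gives

$$
\Gamma=U^\top\mathcal S(A')X+U^\top\mathcal S(A'')X-V^\top Y. \tag{3.11}
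$$

By (3.10) and the choice of $\omega$,

$$
\sum_i\frac{\mu_i}{v_i^2}(A''_{ij})^2\le\kappa_r(A^\top q)_j\le\kappa_r\omega_j^2 .
$$

Hence $\|\mathcal S(A'')\|_F^2\le\kappa_r\sum_jW_j\lesssim\kappa_r\Lambda^4$. The same argument gives $\|\mathcal S(A)\|_F^2\lesssim\kappa\Lambda^4$, and therefore $\|\mathcal S(A')\|_F^2\lesssim\kappa\Lambda^4$. Lemma 3.2 now yields

$$
\begin{aligned}
\|U^\top\mathcal S(A')X\|_F&\lesssim\Lambda^{7/2}\sqrt{\kappa\eta},\\
\|U\|_F\|\mathcal S(A'')\|_F\|X\|_F&\lesssim\Lambda^{7/2}\sqrt{\kappa_r\eta},\\
\|V\|_F\|Y\|_F&\lesssim\Lambda^4\eta\sqrt T .
\end{aligned}
$$

**Step 3: counting.** Every eigenvalue of $\Gamma$ exceeds $\eta$, and the first term of (3.11) has rank at most $r$. Lemma A.2 and (3.4) give

$$
T\lesssim\Lambda r+\Lambda^{7/3}(\kappa_r/\eta)^{1/3}+\Lambda^4\sqrt T .
$$

So the phase has $O\big(\Lambda r+\Lambda^{7/3}(\kappa_r/\eta)^{1/3}+\Lambda^8\big)$ cycles.

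There are $O(\Lambda)$ values of $\eta$, each used in $O(\Lambda)$ phases. They form a geometric sequence, so $\sum\eta^{-1/3}\lesssim(\Lambda/\varepsilon)^{1/3}$ by (3.4). Summing over the phases proves the theorem. $\square$

**Remark 3.4.** The lower bounds in [1, 6] treat $f$ as a black box. Algorithm 1 uses the composition $F\circ A$ and the bound on the kernel, so they do not apply to it.

## 4. Lower bounds

Throughout this section, $g=0$, $C$ is the probability simplex, and $x^0=\mathbf 1/n$.

### 4.1. Arbitrary deterministic methods

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $k\ge1$ and $\kappa\ge2$, and choose either data term. Consider a deterministic method that is given $m,n,b,\kappa$, makes at most $k$ products with $A$ or $A^\top$, and returns $x\in C$. Then there is an instance satisfying Assumption A, with $m,n=O(k^3)$, unit column sums and $\|b\|_1=1$, for which*

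$$
f(x)-f^{\min}\ge c\,\frac{\min\{\kappa,k\}}{k^3}.
$$

For $2\le\kappa\le\varepsilon^{-1/2}$, accuracy $\varepsilon$ therefore requires $\Omega((\kappa/\varepsilon)^{1/3})$ products. This matches Theorem 3.3 up to logarithms.

*Proof.* The instance is a random walk on a path, hidden by fractional partitions of the pixels and the measurements.

**The instance.** Let $K=6k+1$, $N=2K^3$ and $\delta=\min\{1/2,\kappa/(2K)\}$. Let $M\in\mathbb R^{K\times K}$ have entries $M_{t,t\pm1}=M_{11}=M_{KK}=1/2$, and zeros elsewhere. It is symmetric and stochastic, with eigenvalues $\cos(\pi l/K)$ for $0\le l<K$. Since $K$ is odd, its smallest singular value is $\sin(\pi/(2K))\ge1/K$.

We will choose two families of *blocks*, $\alpha_1,\dots,\alpha_K$ and $\zeta_1,\dots,\zeta_K$, in $\mathbb R^N_+$. Each family sums to $\mathbf 1$, and each block has entry sum $N/K$. Set

$$
A=\begin{pmatrix}\dfrac{\delta K}N\displaystyle\sum_{t,s}M_{ts}\alpha_t\zeta_s^\top&\dfrac1N\mathbf 1\mathbf 1^\top\\[3mm](1-\delta)\mathbf 1^\top&0\end{pmatrix}\in\mathbb R_+^{(N+1)\times2N}.
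$$

Its columns sum to one. We have $a_i\ge1/(2N)$ for $i\le N$ and $a_{N+1}=(1-\delta)/2$. Hence $A_{ij}/a_i\le\max\{2\delta K,2\}\le\kappa$.

For $x=(x',x'')\in\mathbb R^N\times\mathbb R^N$, the first $N$ entries of $Ax$ are

$$
\frac{\delta K}N\sum_t(Mz)_t\alpha_t,\qquad z_s=\langle\zeta_s,x'\rangle+\frac{\langle\mathbf 1,x''\rangle}{\delta K}. \tag{4.1}
$$

Define signs by $\sigma_K=1$, $\sigma_{K-1}=-1$ and $\sigma_{t-1}=-\sigma_{t+1}$. Then $(M\sigma)_t=0$ for $t\ge2$. Let $z^*$ be the probability vector proportional to $2\cdot\mathbf 1+\sigma$. The entries of $Mz^*$ lie in $[1/(3K),3/K]$, and they are equal for $t\ge2$.

Define the first $N$ entries of $b$ by (4.1) with $z=z^*$, and let $b_{N+1}=1-\delta$. Then $\|b\|_1=1$, and $b$ depends on the blocks only through $\alpha_1$.

**Choosing the blocks.** For each family we keep a list of vectors, initially containing only $\mathbf 1$. Suppose that $j$ blocks of the family are fixed, and let $w$ be $\mathbf 1$ minus their sum. The next block is a vertex of the polytope

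$$
\Big\{\zeta:\ 0\le\zeta\le w,\quad \langle\zeta,y\rangle=\frac{\langle w,y\rangle}{K-j}\ \text{ for all listed }y\Big\},
$$

which contains $w/(K-j)$. By induction, a listed vector has the same inner product with all blocks chosen after it was listed. The last block equals the remainder $w$.

Choose $\alpha_1$ and $\zeta_1$, and reveal $b$. When query $j$ arrives, $j$ blocks of each family are fixed. For a forward query $x$, add $x'$ to the list of the $\zeta$-family. For a backward query, add its first $N$ entries to the list of the $\alpha$-family. Then choose block $j+1$ in both families.

For a forward query, the vector $z$ in (4.1) is now known and is constant on $s>j$. Thus $Mz$ is constant on $t>j+1$, and the answer does not depend on the later blocks. The same holds for backward queries, since $M$ is symmetric.

We may assume that exactly $k$ queries are made. Treat the output as forward query $k+1$, and then complete both families by the same rule.

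**The error.** Each list has at most $K$ vectors. A vertex therefore has at most $K$ coordinates strictly between $0$ and $w$. So in each family, all but $K^2$ indices have value $1$ in one block and $0$ in the others. Call these indices *pure*. Every block has sum $2K^2$, so it contains at least $K^2=N/(2K)$ pure indices.

Placing mass $z_s^*$ on a pure index of $\zeta_s$, for each $s$, gives an exact solution of $Ax=b$. Hence $f^{\min}=0$.

For the output, $z$ is constant on the $5k$ indices $s>k+1$. Any four consecutive entries of $\sigma$ contain each sign twice. It follows that

$$
\|z-z^*\|^2\ge\frac{4k}{9K^2},\qquad\|M(z-z^*)\|^2\gtrsim K^{-3}.
$$

Keeping only the pure measurements, we obtain for either data term

$$
f(x)\ge\big\|\sqrt{Ax}-\sqrt b\big\|^2\ge\frac\delta2\sum_t\Big(\sqrt{(Mz)_t}-\sqrt{(Mz^*)_t}\Big)^2 .
$$

If some $(Mz)_t$ exceeds $12/K$, the sum is at least $3/K$. Otherwise it is at least $(K/27)\|M(z-z^*)\|^2$. In both cases $f(x)\gtrsim\delta/K^2$, which proves the claim. $\square$

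### 4.2. Fixed transfer operators

The bound on the kernel does not by itself speed up ML-BPGD.

**Proposition 4.2.** *Fix $k\ge1$ and $P\in\mathbb R^{n\times n_H}$ with $n_H+1\le n/2$. Consider two-level BPGD [7, Algorithm 2] with prolongation $P$, restriction $P^\top$, the entropy as fine reference function, and step size $\tau\le1/\|A\|_1$. There is an instance of case (I), satisfying Assumption A with $\kappa=2$, on which its $k$-th iterate has error at least $1/(64k)$.*

*Proof.* Let $\zeta$ be a vertex of $\{\zeta\in[-1,1]^n:P^\top\zeta=0,\ \langle\mathbf 1,\zeta\rangle=0\}$. At least $n/2$ of its entries are $\pm1$. Put $\gamma=1/(4k)$, let $A$ have the two rows $(\mathbf 1\pm\gamma\zeta)^\top/2$, and let $b=(1/4,3/4)$. Then $\|A\|_1=1$. On $C$,

$$
f(x)=\Psi(\gamma\langle\zeta,x\rangle),\qquad\Psi'(s)=\frac12\ln\frac{3(1+s)}{1-s}\in[1/4,1]\quad\text{for }|s|\le1/4 .
$$

The gradient of $f$ lies in $\operatorname{span}\{\mathbf 1,\zeta\}$, so it is orthogonal to every feasible prolonged direction. By first-order coherence, the initial coarse point is stationary. All coarse corrections therefore vanish.

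The $k$-th iterate $x$ is thus proportional to $\exp(-s\zeta)$ for some $0\le s\le\gamma k=1/4$. Along this family, the derivative of $\langle\zeta,x\rangle$ in $s$ is minus a variance, and so is at least $-1$. Hence $\langle\zeta,x\rangle\ge-1/4$. The feasible point $x'=(\mathbf 1-\zeta)/n$ has $\langle\zeta,x'\rangle\le-1/2$. It follows that $f(x)-f(x')\ge\gamma/16$. $\square$

## 5. Applications

### 5.1. Deconvolution

Let $s_1,\dots,s_n$ be a uniform grid on the $d$-dimensional torus. Let $H\ge0$ be a bounded point spread function with grid mean $\bar H>0$, and set

$$
A_{ij}=\frac{H(s_i-s_j)}{n\bar H},\qquad x^0=\mathbf 1/n .
$$

Then $a=\mathbf 1/n$, and we may take $\kappa=\sup H/\bar H$. For a fixed continuous $H$, this stays bounded under grid refinement.

**Corollary 5.1.** *Under Assumptions A and B, for either data term, Algorithm 1 reaches accuracy $\varepsilon$ with*

1. *$\widetilde O((\kappa/\varepsilon)^{1/3})$ products for every such $H$;*
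2. *$\widetilde O(\varepsilon^{-1/(3+2\nu/d)})$ products if $H$ is strictly positive and of class $C^\nu$;*
3. *$O(\Lambda^{d+3}+\Lambda^{10})$ products if $H$ is strictly positive and real analytic, for example a periodized Gaussian.*

*In 2 and 3, the constants depend only on $H$, $d$ and $\nu$.*

*Proof.* Statement 1 is Theorem 3.3 with $r=0$. For the others, let $H_J$ be a trigonometric polynomial of degree at most $J$ in each variable, and put $A'_{ij}=H_J(s_i-s_j)/(n\bar H)$. This matrix has rank at most $r=(2J+1)^d$, so

$$
\kappa_r\le\frac{\|H-H_J\|_\infty^2}{(\min H)^2}.
$$

In case 2, Jackson's theorem gives $\kappa_r=O(r^{-2\nu/d})$. Take $r$ of order $\varepsilon^{-1/(3+2\nu/d)}$. In case 3, the Fourier series converges geometrically, so some $J=O(\Lambda)$ gives $\kappa_r\le\varepsilon$. $\square$

### 5.2. Tomographic reconstruction

After scaling, box-constrained tomography has $C=[0,1/n]^n$ and $x^0=\mathbf 1/(2n)$. If $A$ is a multiple of an incidence matrix in which every ray meets at least $L$ pixels, we may take $\kappa=2n/L$. For an $N\times N$ image with $L$ of order $N$, Theorem 3.3 gives $\widetilde O((N/\varepsilon)^{1/3})$ forward and back projections. The data need not be consistent. In contrast to deconvolution, the constant $\kappa$ grows with the resolution.

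## 6. Conclusion

For normalized Kullback–Leibler problems with bounded kernels, a two-level method with adaptive transfer operators and exact coarse solves needs $\widetilde O((\kappa/\varepsilon)^{1/3})$ projections. For $2\le\kappa\le\varepsilon^{-1/2}$, no deterministic method does better in the worst case, apart from logarithms.

We have not optimized the logarithmic factors or tested the method numerically. The cost of inexact coarse solves, lower bounds for randomized methods, and the corresponding rate for D-optimal design are not addressed here.

## Appendix A. Two auxiliary inequalities

The first lemma is the classical Rademacher–Menshov argument.

**Lemma A.1.** *Let $w^1,\dots,w^{T+1}$ be vectors with $\|w^t-w^s\|^2\le c_t-c_s$ for all $s<t$. Then*

$$
\sum_l\max_t(w_l^t-w_l^1)^2\le(1+\log_2T)^2(c_{T+1}-c_1).
$$

*Proof.* Consider the intervals $[1+i2^j,\,1+(i+1)2^j]$ contained in $[1,T+1]$. They have $J\le1+\log_2T$ different lengths. By the binary expansion of $t-1$, the vector $w^t-w^1$ is a sum of increments over at most $J$ of these intervals.

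By the Cauchy–Schwarz inequality, $\max_t(w_l^t-w_l^1)^2$ is at most $J$ times the sum of the squared increments of coordinate $l$ over all the intervals. After summing over $l$, the intervals of each length contribute at most $c_{T+1}-c_1$. $\square$

For the second lemma we use three standard facts [4]. Singular values $\sigma_i$ are listed in decreasing order, and $\mathcal L(N)=\sum_i\ln(1+\sigma_i(N))$.

- **Weyl's majorant theorem.** If a square matrix $N$ has eigenvalues $z_i$, then $\sum_i\ln(1+|z_i|)\le\mathcal L(N)$.
- **Rotfel'd's inequality.** $\mathcal L(N+N')\le\mathcal L(N)+\mathcal L(N')$.
- **Horn's inequality.** For $\gamma>0$, $\sum_i\sigma_i(N_1\cdots N_j)^\gamma\le\sum_i\big(\sigma_i(N_1)\cdots\sigma_i(N_j)\big)^\gamma$.

**Lemma A.2.** *Suppose that $\Gamma=N_0+N_1N_2N_3+N_4N_5\in\mathbb R^{T\times T}$, that $\operatorname{rank}N_0\le r$, and that every eigenvalue of $\Gamma$ has modulus at least $\eta>0$. Then*

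$$
T\ln2\le r\ln\Big(1+\frac{\|N_0\|_F}\eta\Big)+\frac32\Big(\frac{\|N_1\|_F\|N_2\|_F\|N_3\|_F}\eta\Big)^{2/3}+\frac{\|N_4\|_F\|N_5\|_F}\eta .
$$

*Proof.* The inequalities of Weyl and Rotfel'd give

$$
T\ln2\le\mathcal L(N_0/\eta)+\mathcal L(N_1N_2N_3/\eta)+\mathcal L(N_4N_5/\eta).
$$

The first term has at most $r$ nonzero summands. For the second, use $\ln(1+s)\le\frac32s^{2/3}$, Horn's inequality with $\gamma=2/3$, and Hölder's inequality. For the third, use $\ln(1+s)\le s$, Horn's inequality with $\gamma=1$, and the Cauchy–Schwarz inequality. $\square$

## References

[1] J. M. Aguirre and D. M. Ostrovskii. Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476, 2026.

[2] H. H. Bauschke, J. Bolte and M. Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. *Math. Oper. Res.* 42, 2017.

[3] A. Ben-Tal and A. Nemirovski. Non-Euclidean restricted memory level method for large-scale convex optimization. *Math. Program.* 102, 2005.

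[4] R. Bhatia. *Matrix Analysis.* Springer, 1997.

[5] J. Chirinos-Rodríguez, C. Daniele, C. Févotte and E. Soubies. On the linear convergence of Bregman proximal gradient methods with applications to Kullback–Leibler regression. arXiv:2607.05539, 2026.

[6] R.-A. Dragomir, A. B. Taylor, A. d'Aspremont and J. Bolte. Optimal complexity and certification of Bregman first-order methods. *Math. Program.* 194, 2022.

[7] Y. Elshiaty and S. Petra. Multilevel Bregman proximal gradient descent. arXiv:2506.03950, 2025.

[8] Y. Elshiaty, S. Petra, J. Püschel, T. Stykel and F.-J. Vanmaele. Riemannian multilevel optimization with application to constrained energy minimization problems. arXiv:2607.09517, 2026.

[9] F. Hanzely, P. Richtárik and L. Xiao. Accelerated Bregman proximal gradient methods for relatively smooth convex optimization. *Comput. Optim. Appl.* 79, 2021.

[10] B. von Hohenbalken. Simplicial decomposition in nonlinear programming algorithms. *Math. Program.* 13, 1977.

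[11] I. Karmarkar, L. O'Carroll and A. Sidford. Solving zero-sum games with fewer matrix-vector products. *FOCS*, 2025.

[12] I. Karmarkar, L. O'Carroll and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv preprint, 2026.

[13] G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games: linear separability and Nash equilibria. *COLT*, 2025.

[14] C. Lemaréchal, A. Nemirovskii and Y. Nesterov. New variants of bundle methods. *Math. Program.* 69, 1995.

[15] I. Moret. A note on the superlinear convergence of GMRES. *SIAM J. Numer. Anal.* 34, 1997.

[16] S. G. Nash. A multigrid approach to discretized optimization problems. *Optim. Methods Softw.* 14, 2000.

[17] A. S. Nemirovsky. Information-based complexity of linear operator equations. *J. Complexity* 8, 1992.

[18] F. Schöpfer, T. Schuster and A. K. Louis. Metric and Bregman projections onto affine subspaces and their computation via sequential subspace optimization methods. *J. Inverse Ill-Posed Probl.* 16, 2008.
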